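# A Short Proof of Väliaho's Criteria for Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Väliaho determined when a real square matrix whose proper principal submatrices are (row, column) sufficient is itself (row, column) sufficient. We prove his theorem directly from the definition, using one determinant expansion and one step along a null vector. No principal pivoting is needed. His criteria involving the rank and the inverse follow as short consequences.

## 1. INTRODUCTION

A matrix $A\in\mathbb R^{n\times n}$ is *column sufficient* if there is no $x\in\mathbb R^n$ such that

$$x_i(Ax)_i\leqslant 0\ \text{ for all } i,\qquad x_k(Ax)_k<0\ \text{ for some } k. \tag{1.1}$$

It is *row sufficient* if its transpose is column sufficient, and *sufficient* if it has both properties. Cottle, Pang, and Venkateswaran [3] introduced these classes to describe the solvability of linear complementarity problems and the convexity of their solution sets. A matrix has one of these properties *of order* $k$ if each of its $k\times k$ principal submatrices has it.

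Cottle [1] showed that the classes are invariant under principal pivoting. Cottle and Guu [2] proved that a matrix belongs to one of them exactly when all its principal pivotal transforms have the property of order two. Väliaho [9] derived a series of criteria from these results. The central one, on which his recognition procedures rest, decides whether a matrix that is (row, column) sufficient of order $n-1$ is (row, column) sufficient [9, Theorem 4.9]. For later work on recognition see [4]. Recently E.-Nagy and Végh [5] simplified the proof of a different theorem of Väliaho, that the sufficient matrices are the $\mathbf P_*$-matrices.

The only proof of the central criterion known to us is the original one. It treats the ranks $n$, $n-1$, and less than $n-1$ separately. The first case uses the Fiedler–Pták characterization of $\mathbf P_0$-matrices [7]. The other two use the Cottle–Guu theorem, and rank $n-1$ also needs the classification of $2\times2$ matrices and a case analysis with single and double pivots. The converse uses an induction on the rank through Schur complements.

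Our proof needs none of these results and does not distinguish cases by rank. Its two devices are classical. Turning a sign-reversed vector into a null vector of $A+D$, with $D$ nonnegative diagonal, and expanding $\det(A+D)$ goes back to Fiedler and Pták [6]. Moving along a null vector until a component vanishes is the usual reduction to a basic solution in linear programming; basic solutions are also the tool of [5]. Our contribution is the observation that these two steps already yield the whole criterion.

Section 2 fixes the notation, and Section 3 gives two ways of constructing a vector satisfying (1.1). The central criterion is Theorem 4.1. Its complete proof consists of Lemmas 3.1 and 3.2 and the argument following its statement. In the rest of Section 4 we deduce Väliaho's criteria for matrices of rank $r<n$ and for matrices with positive determinant. In Section 5 we express the case of rank $n-1$ in terms of null vectors.

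## 2. PRELIMINARIES

We use the notation of [9]. Thus $N=\{1,\dots,n\}$, $\bar R=N\setminus R$, $R+k=R\cup\{k\}$, and $R-k=R\setminus\{k\}$. The submatrix of $A$ with rows in $R$ and columns in $S$ is $A_{RS}$, and a dot stands for all rows or all columns. The empty matrix is sufficient and has determinant $1$. The *support* of a vector is $\operatorname{supp}x=\{i\mid x_i\ne0\}$.

A vector satisfying (1.1) will be called a *violator* of $A$. The violators of $A_{SS}$, extended by zeros, are exactly the violators of $A$ with support in $S$. Hence, for $0\leqslant k\leqslant n$,

$$A\text{ is column sufficient of order }k\iff |\operatorname{supp}x|>k\text{ for every violator }x\text{ of }A. \tag{2.1}$$

For $D=\operatorname{diag}(d_1,\dots,d_n)$, linearity of the determinant in each column gives

$$\det(A+D)=\sum_{S\subset N}\Big(\prod_{i\notin S}d_i\Big)\det A_{SS}. \tag{2.2}$$

All proofs are written for column sufficiency. The row versions follow by transposition, and the versions for sufficient matrices by combining the two.

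## 3. BASIC THEORY

Both lemmas of this section are known in substance, the first from [3] and the second from [9, Theorem 3.4]. We prove each by exhibiting a violator.

**LEMMA 3.1.** *If $A\in\mathbb R^{n\times n}$ is column sufficient of order $k$, then $\det A_{SS}\geqslant0$ whenever $|S|\leqslant k$.*

*Proof.* The polynomial $\det(A_{SS}+tI)$ is positive for large $t$. If $\det A_{SS}<0$, it has a root $t>0$. A nonzero solution of $A_{SS}x=-tx$ is then a violator of $A_{SS}$, contrary to (2.1). ∎

**LEMMA 3.2.** *Suppose that columns $i\in R$ of $A\in\mathbb R^{n\times n}$ form a basis of its column space and that $A_{RR}$ is singular. Then $A$ has a violator $x$ with $(Ax)_R=0$.*

*Proof.* Since $A_{RR}$ is singular, there is a $u\neq0$ with support in $R$ such that $y:=Au$ vanishes on $R$. Columns $i\in R$ are independent, so $y_k\ne0$ for some $k\notin R$. Column $k$ is a combination of columns $i\in R$, so there is a $z$ with support in $R+k$ such that $Az=0$ and $z_k=-y_k$. For $x:=u+z$ we have $Ax=y$, $x_ky_k=-y_k^2<0$, and $x_iy_i=0$ for $i\ne k$. ∎

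Thus, in a column sufficient matrix, every column basis $R$ gives a nonsingular $A_{RR}$. Extending an independent set of columns to a basis, we see that the rows with the same indices are independent too [9, Theorem 3.5].

## 4. CRITERIA FOR SUFFICIENT MATRICES

We can now prove the main result.

**THEOREM 4.1** [9, Theorem 4.9]. *Suppose that $A\in\mathbb R^{n\times n}$ is column (row) sufficient of order $n-1$. Then $A$ fails to be column (row) sufficient if and only if one of the following holds:*

(i) $\det A<0$;

(ii) *$\operatorname{rank}A=n-1$ and, for some $k\in N$, columns (rows) $i\in N-k$ of $A$ are linearly independent but $A_{N-k,N-k}$ is singular.*

*Proof.* *Sufficiency*: Use Lemma 3.1 in case (i), and Lemma 3.2 with $R=N-k$ in case (ii).

*Necessity*: Let $x$ be a violator, with $x_k(Ax)_k<0$, and suppose that $\det A\geqslant0$. We show that (ii) holds for this $k$.

By (2.1), no component of $x$ is zero. Put $d_i=-(Ax)_i/x_i$ and $D=\operatorname{diag}(d_1,\dots,d_n)$. Then all $d_i\geqslant0$, $d_k>0$, and $(A+D)x=0$. The proper principal minors of $A$ are nonnegative by Lemma 3.1. So every term in (2.2) is nonnegative, while the sum is zero. The terms $S=N$ and $S=N-k$ give

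$$\det A=\det A_{N-k,N-k}=0 .$$

It remains to show that columns $i\in N-k$ are independent, for then $\operatorname{rank}A=n-1$ as well. If they are not, there is a $z\ne0$ with $Az=0$ and $z_k=0$. Scale $z$, changing its sign if necessary, so that $\max_i z_i/x_i=1$. Then $x':=x-z$ has a zero component, and

$$x'_i(Ax')_i=(1-z_i/x_i)\,x_i(Ax)_i\leqslant0\qquad\text{for all } i,$$

with strict inequality for $i=k$. So $x'$ is a violator with a zero component, contrary to (2.1). ∎

For a matrix that is sufficient of order $n-1$, failure of sufficiency is therefore characterized in the same way, with "columns or rows" in (ii).

**REMARK 4.1.** The fact that a violator has no zero component is also the first step in [9, Theorem 4.2], which covers the case $\det A>0$. Using that fact a second time, for $x'$, is what removes the need for pivoting in the singular case.

In [9], Theorem 4.1 is deduced from the rank criteria. We go in the opposite direction, starting with a form of the theorem that applies to every square matrix.

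**COROLLARY 4.1.** *If $A\in\mathbb R^{n\times n}$ is not column sufficient, then it has a principal submatrix $A_{SS}$ that is not column sufficient and satisfies one of the following:*

(a) $\det A_{SS}<0$;

(b) *for some $R\subset S$ with $|R|=|S|-1$, columns $i\in R$ of $A_{SS}$ form a basis of its column space and $A_{RR}$ is singular.*

*Proof.* Apply Theorem 4.1 to a smallest principal submatrix that is not column sufficient. ∎

The next two theorems concern singular matrices.

**THEOREM 4.2** [9, Theorems 4.4 and 4.7]. *Let $A\in\mathbb R^{n\times n}$ have rank $r<n$.*

(i) *For $A$, (row, column) sufficiency is equivalent to (row, column) sufficiency of order $r+1$.*

(ii) *Suppose that $A$ is column (row) sufficient of order $r$. Then $A$ is column (row) sufficient if and only if $A_{RR}$ is nonsingular whenever $R$ indexes $r$ linearly independent columns (rows) of $A$.*

*Proof.* Column sufficiency implies the condition in (i) by (2.1), and that in (ii) by Lemma 3.2. Conversely, suppose that $A$ is not column sufficient, and take $S$ from Corollary 4.1.

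(i): In both (a) and (b) we have $|S|-1\leqslant\operatorname{rank}A_{SS}\leqslant r$. So $A$ is not column sufficient of order $r+1$.

(ii): The hypothesis gives $|S|>r$. Hence $|S|=r+1$ and $A_{SS}$ is singular, so (b) holds. The set $R$ in (b) indexes $r$ independent columns of $A$, and $A_{RR}$ is singular. ∎

**THEOREM 4.3** [9, Theorem 4.8]. *Suppose that $A\in\mathbb R^{n\times n}$ has rank $r<n$ and is column (row) sufficient of order $r$, and that $R$ indexes $r$ linearly independent columns (rows). Then $A$ is column (row) sufficient if and only if $A_{RR}$ is nonsingular and the matrices*

$$U=A_{RR}^{-1}A_{R\cdot},\qquad V=A_{\cdot R}A_{RR}^{-1}$$

*satisfy $\det U_{ST}\det V_{TS}>0$ for all $S\subset R$, $T\subset\bar R$ with $|S|=|T|$ and $\det U_{ST}\ne0$ ($\det V_{TS}\neq0$).*

*Proof.* By Lemmas 3.1 and 3.2 we may assume that $\det A_{RR}>0$. We have $A=A_{\cdot R}X$ for some $X$, and rows $i\in R$ of this equation show that $X=U$. Thus $A=A_{\cdot R}U=VA_{RR}U$.

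Let $H\subset N$ with $|H|=r$. Columns $i\in H$ of $A$ are independent exactly when $\det U_{\cdot H}\neq0$. Write $H=(R\setminus S)\cup T$ with $S\subset R$, $T\subset\bar R$, $|S|=|T|$. Since $U_{RR}=V_{RR}=I$, expansion along unit columns and rows gives $\det U_{\cdot H}=\varepsilon\det U_{ST}$ and $\det V_{H\cdot}=\varepsilon\det V_{TS}$, with the same $\varepsilon=\pm1$. By Lemma 3.1,

$$0\leqslant\det A_{HH}=\det A_{RR}\,\det U_{ST}\,\det V_{TS}.$$

So the stated condition is that of Theorem 4.2(ii). ∎

The off-diagonal blocks of the principal pivotal transform of $A$ with pivot $A_{RR}$ are $-U_{R\bar R}$ and $V_{\bar RR}$. Substituting them gives the form in which the theorem appears in [9].

We turn to nonsingular matrices.

**THEOREM 4.4** [9, Theorem 4.5]. *Let $A\in\mathbb R^{n\times n}$, $\det A>0$, and $1\leqslant k\leqslant n-1$. If $A$ and $A^{-1}$ are (row, column) sufficient of orders $k$ and $n-k$, respectively, then $A$ is (row, column) sufficient.*

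*Proof.* Suppose not, and take $S$ from Corollary 4.1. Then $|S|>k$, so $|\bar S|<n-k$. Jacobi's identity for complementary minors [8, Section 0.8.4] and Lemma 3.1 give

$$\det A_{SS}=\det A\,\det (A^{-1})_{\bar S\bar S}\geqslant0 .$$

Hence (b) holds, with $|R|\geqslant k$. Apply Lemma 3.2 to $A_{SS}$ and extend by zeros to get a violator $x$ of $A$ with $(Ax)_R=0$. Then $Ax$ is a violator of $A^{-1}$ with at most $n-k$ nonzero components, contrary to (2.1). ∎

## 5. PRACTICALITIES

The inductive tests of [9, Section 5] examine principal submatrices in order of increasing size. Each step thus concerns a matrix satisfying the hypothesis of Theorem 4.1. If this matrix is nonsingular, the sign of its determinant decides. If its nullity is at least two, it passes. For nullity one it is enough to compare two supports.

**THEOREM 5.1** (cf. [9, Theorem 5.1]). *Suppose that $A\in\mathbb R^{n\times n}$ has rank $n-1$ and is column (row) sufficient of order $n-1$. Let $v,w\neq0$ satisfy $Av=0$ and $A^Tw=0$. Then $A$ is column (row) sufficient if and only if $\operatorname{supp}v\subset\operatorname{supp}w$ ($\operatorname{supp}w\subset\operatorname{supp}v$).*

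*Proof.* The adjugate of $A$ is nonzero and is annihilated by $A$ on both sides. So, as in [9, Corollary 5.1], it equals $\alpha vw^T$ with $\alpha\neq0$. Its diagonal gives

$$\det A_{N-k,N-k}=\alpha v_kw_k,\qquad k\in N. \tag{5.1}$$

Columns $i\in N-k$ of $A$ are independent exactly when $v_k\ne0$. Hence condition (ii) of Theorem 4.1 says that $v_k\ne0=w_k$ for some $k$. ∎

**REMARK 5.1.** The test in [9] compares the signs of $v_k$ and $w_k$. By (5.1) and Lemma 3.1, the nonzero products $v_kw_k$ automatically share one sign, so only the positions of the zeros matter. This does not change the exponential number of submatrices to be examined.

When a matrix of nullity one fails the test, Lemma 3.2 supplies an explicit violator.

**EXAMPLE 5.1.** The matrix of [9, Example 5.1],

$$A=\begin{bmatrix}1&1&1&-1\\1&1&2&-2\\1&-1&1&-3\\0&2&1&1\end{bmatrix},$$

has rank three, with $v=(1,-1,1,1)$ and $w=(0,-1,1,1)$. Since $v_1\neq0=w_1$, we apply Lemma 3.2 with $R=\{2,3,4\}$. The vector $u=(0,-4,5,3)$ gives $Au=(-2,0,0,0)$. Then $x=u+2v=(2,-6,7,5)$ has the same image, and the products $x_i(Ax)_i$ are $-4,0,0,0$.
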